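# Beyond the Worst Case for Hierarchical Reasoning Rewards: Instance-Optimal Rates and Generic KL Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchically nested rewards model reasoning tasks in which every solved step uncovers another. With KL coefficient $\rho$ and a large budget of $n$ queries, their minimax regret is known to be $\rho\,(K/(n\rho^2))^p$ up to logarithms. Here $K=\rho^{-1/\gamma}$ is the depth reached by the optimal policy and $p$ is the usual nonparametric exponent. The rewards that attain this rate are tuned to $\rho$. We ask what happens when the reward is fixed first. We determine the local minimax regret up to constants: $K$ is replaced by the exponential of a Rényi entropy of the level at which the optimal policy leaves the correct path. One algorithm attains this rate at all rewards. For every fixed reward, this quantity is $O(\sqrt K)$ at most coefficients. Drawing the coefficient from a window of relative width $\delta$ changes $K$ in the minimax rate to $\min\{K,\sqrt{K/\delta}\}$. Perturbing the level weights independently by a relative amount $\delta$ changes it to $\min\{K,\delta^{-2}\}$. Both rates have matching lower bounds. We also show that on-policy sampling can miss the local rate by a factor polynomial in $K$.

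## 1 Introduction

Reinforcement learning (RL) for reasoning usually maximizes a reward under a KL penalty. Nishikawa and Suzuki (2026) proposed a statistical model of this procedure. Their reward has infinitely many nested levels, and level $i$ is an $\alpha$-Hölder function of $d$ variables with weight of order $i^{-\gamma}$. For one prompt and a large budget, they proved that the minimax regret is $\mathsf R(K)$ up to logarithmic factors, where

$$
\mathsf R(W):=\rho\Big(\frac{W}{n\rho^2}\Big)^{p},\qquad K:=\rho^{-1/\gamma},\qquad p:=\frac{2\alpha}{2\alpha+d}.
$$

The factor $K$ is all that distinguishes this rate from the rate for a single smooth function of amplitude $\rho$. In their lower bound it arises from an exact balance. Over a band of order $K$ levels, the reward for solving one more level equals its KL cost. The optimal policy then spreads over the whole band, and the learner must divide its budget accordingly. This balance requires a reward built for the given $\rho$, whereas a practitioner receives the task first and chooses the coefficient afterwards. *Can one reward be this hard at most coefficients? If not, what is the right rate?*

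The answer to the first question is no. The right rate is governed by the number of levels over which the optimal policy spreads, and this number is usually much smaller than its depth.

**Contributions.**

1. **Instance-optimal rates.** We define an effective number of levels $N_\rho(f)\lesssim K$ and show that the local minimax regret is of order $\mathsf R(N_\rho(f))$, without logarithmic factors (Theorems 1 and 2). On-policy sampling can lose a factor $K^{p^2}$ against this rate (Proposition 3).
2. **Generic coefficients.** For every reward, the mean square of $N$ over coefficients in $[\rho/2,\rho]$ is $O(K)$. We obtain the exact minimax rate for a random coefficient, for every window of relative width at most $1/2$ (Theorem 4). At constant width, the effective sample size improves from $n\rho^{2+1/\gamma}$ to $n\rho^{2+1/(2\gamma)}$.
3. **Perturbed weights.** We obtain the exact minimax rate when the level weights of an arbitrary reward are slightly perturbed (Theorem 5). At constant perturbation size the effective sample size is $n\rho^2$, so the depth disappears from the rate. The main tool is a localization bound for random walks that is uniform over all drifts (Lemma 10).

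**Related work.** The closest work is Nishikawa and Suzuki (2026). The model and the geometric estimates in Lemma 6 are theirs, and our lower bounds adapt their bump construction and decoding argument. Their guarantees are worst-case for each $\rho$.

Fast rates under KL regularization are known for bandits (Zhao et al., 2024; Ji et al., 2026). Liu (2026) derives asymptotic local minimax constants and an optimal square-root allocation for tabular regularized MDPs. Our allocation is a nonparametric counterpart, of a form familiar from optimal design for kernel regression (Müller, 1984). Holzmüller and Bach (2023) study worst-case rates for sampling from smooth Gibbs distributions.

The proof of Theorem 4(a) uses the fact that the variance in an exponential family integrates to a change of mean. This device underlies Rosenbloom's (1962) proof of Wiman's inequality, and the same convexity gives the short annealing schedules of Štefankovič et al. (2009).

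Theorem 5 is a smoothed analysis in the sense of Spielman and Teng (2004). Its mechanism resembles localization in a random-walk potential (Golosov, 1984) and the rounding of phase transitions by disorder (Aizenman and Wehr, 1990). Near-maximizers of Gaussian processes are studied by Ota (2026). We need bounded perturbations and an adversarial drift, and give a direct proof whose sign-flipping step is in the spirit of Erdős (1945).

## 2 Problem Setting

We recall the model for a single prompt and then introduce the quantity that determines our rates.

### 2.1 Hierarchically Nested Rewards

Responses are points of $\Omega=[0,1]^d$, the reference policy $\mu$ is uniform, and prefixes are dyadic cubes. A cube of side $2^{-h}$ has depth $h$. We ignore boundaries, which are null sets.

A reward is specified by *primitives* $g_i:\Omega\to\mathbb R$ and integers $\ell_i$. Set $C_0=\Omega$. Given the cube $C_{i-1}$, let $h_i$ be the copy of $g_i$ on $C_{i-1}$ obtained by translation and scaling, extended by zero. Select a point from the set of maximizers of $h_i$ by a fixed rule. The *cell* $C_i$ is the cube of depth $L_i=\ell_1+\dots+\ell_i$ containing that point. The reward is

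$$
f=\sum_{i\ge1}c_ih_i,\qquad c_i=i^{-\gamma}/\zeta(\gamma).
$$

The *shell* $E_i=C_{i-1}\setminus C_i$ consists of the responses that first go wrong at level $i$.

Put $k_\alpha=\lceil\alpha\rceil-1$ and $\beta=\min\{\alpha,1\}$. Let $|v|_\alpha$ be the larger of $\sum_{1\le|j|\le k_\alpha}\|D^jv\|_\infty$ and the largest $(\alpha-k_\alpha)$-Hölder constant of a derivative of order $k_\alpha$. Then $|v(x)-v(y)|\le|v|_\alpha\|x-y\|_\infty^\beta$.

**Assumption** (Nishikawa and Suzuki, 2026). The constants $\alpha,\lambda>0$, $c_{\min}\in(0,1)$, $\gamma>1$ and the integers $\ell_\star\le\bar\ell$ are known, and the following hold for all $i$.

- **(A1)** $g_1\in[0,1]$, $g_i\in[-1,1]$, and the zero extension of $g_i$ to $\mathbb R^d$ has $|\cdot|_\alpha\le\lambda$.
- **(A2)** $\max g_i\ge c_{\min}$.
- **(A3)** $\ell_\star\le\ell_i\le\bar\ell$ and $3^\gamma2^{-\beta\ell_\star}\le\min\{1/2,\,c_{\min}/(8\lambda)\}$.
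- **(A4)** $\int g_i\,d\mu=0$ if $i\ge2$.

We write $\mathcal F$ for this class. The subclass $\mathcal F^\circ$ consists of the rewards satisfying (A1) with $\lambda/2$, which leaves room for perturbations. Our explicit examples require $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\alpha$ and $d$ (Appendix C.3).

### 2.2 Reward Oracle and Regret

The learner adaptively queries $n$ dyadic cubes. A query $D$ returns the average $Q(D)$ of $f$ over $D$ plus conditionally centered $\sigma$-sub-Gaussian noise, where $\sigma>0$ is known. All lower bounds use independent $N(0,\sigma^2)$ noise.

The learner outputs a policy $\hat P$. The objective $\mathbb E_Pf-\rho\,\mathrm{KL}(P\|\mu)$ is maximized by $P^*_{f,\rho}\propto e^{f/\rho}\mu$, and the regret is

$$
\mathrm{Reg}_\rho(\hat P)=\rho\,\mathrm{KL}(\hat P\,\|\,P^*_{f,\rho}).
$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\lambda,c_{\min},\gamma,\ell_\star,\bar\ell,\sigma)$. We work throughout in the large-budget regime

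$$
0<\rho\le\rho_\star,\qquad n\ge C_0\,\rho^{-2}K\log K, \tag{1}
$$

where $\rho_\star$ is a small constant and $C_0$ a large one.

### 2.3 The Effective Number of Levels

Let $s=1/(1+p)$. For a probability vector $w$, define

$$
N(w)=\Big(\sum_iw_i^{s}\Big)^{1/(1-s)}.
$$

This is the exponential of the Rényi entropy of order $s$. It is at least one, and equals $W$ when $w$ is uniform on $W$ points. Hölder's inequality, applied to $w_i^s=(w_i\nu_i^{-p})^s\nu_i^{1-s}$, gives

$$
N(w)^p=\min_{\nu}\sum_iw_i\nu_i^{-p}. \tag{2}
$$

The minimum is over probability vectors and is attained at $\nu_i\propto w_i^s$.

**Definition.** The *effective number of levels* of $f$ is $N_\rho(f)=N(w)$, where $w_i=P^*_{f,\rho}(E_i)$.

## 3 Tempered Allocation Attains an Instance-Dependent Rate

### 3.1 Algorithm

The algorithm finds the correct path, estimates the mass leaving it at each depth, and divides the remaining budget according to the $s$-th powers of these masses. The depth $H\asymp K+\log n$ and the constants $S,C_b,m_0,\eta_0$ are fixed in Appendix B.

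**Algorithm 1 (tempered allocation).**

1. **Descend.** Set $\hat D_0=\Omega$. For $j=0,\dots,H-1$:
   - Query every depth-$(j+S)$ subcube of $\hat D_j$ exactly $\lceil C_bc_{H+S}^{-2}\log n\rceil$ times.
   - Let $\hat D_{j+1}$ be the child of $\hat D_j$ containing the subcube with the largest empirical mean.
   - Put $\hat A_j=\hat D_j\setminus\hat D_{j+1}$, and let $\hat q_j$ be the empirical mean of any one of these subcubes inside $\hat A_j$.
2. **Allocate.** For $j<H$, set
$$
\hat v_j=2^{-dj}e^{\hat q_j/\rho},\qquad
\hat\nu_j=\frac{\hat v_j^{\,s}}{2\sum_{l<H}\hat v_l^{\,s}}+\frac1{4(j+1)^2},\qquad
m_j=m_0+\Big\lceil(\eta_0n\rho^2\hat\nu_j)^{\frac1{2\alpha+d}}\Big\rceil .
$$
3. **Fit.** Cut each of the $2^d-1$ cubes of $\hat A_j$ into $m_j^d$ equal boxes. In each box, place a scaled copy of a fixed tensor grid of $(k_\alpha+1)^d$ interior nodes. For each node, query the cube of depth $j+1+\lceil(\alpha/\beta)\log_2m_j\rceil$ containing it $\lceil\rho^{-2}m_j^{2\alpha}\rceil$ times. On each box, let $\hat f$ be the tensor Lagrange interpolant of the empirical means, clipped to $[-1,1]$.
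4. **Return** $\hat P\propto e^{\hat f/\rho}\,\mathbf 1_{\Omega\setminus\hat D_H}\,\mu$.

### 3.2 Regret Upper Bound

**Theorem 1.** *Under (1), Algorithm 1 uses at most $n$ queries, and for every $f\in\mathcal F$,*

$$
\mathbb E\,\mathrm{Reg}_\rho(\hat P)\lesssim\mathsf R\big(N_\rho(f)\big)\lesssim \mathsf R(K).
$$

**Proof sketch.** Almost all optimal mass lies on levels $i\asymp K$, where the reward varies on the scale $\rho$. A shell receiving a fraction $\nu_i$ of the budget contributes about $\rho w_i(n\rho^2\nu_i)^{-p}$ to the regret. By (2), the best allocation gives $\mathsf R(N_\rho(f))$. The descent estimates the relevant $w_i$ up to constant factors, which is enough to implement it. The proof is in Appendix B.

## 4 Local Minimax Lower Bound

Let $\mathcal B(f)$ be the set of $f'\in\mathcal F$ that have the same cells as $f$ and satisfy $\|f'-f\|_\infty\le\rho$. In the next theorem the learner may know $f$, and hence the entire correct path.

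**Theorem 2.** *Under (1), for every $f\in\mathcal F^\circ$,*

$$
\inf_{\text{learners}}\ \sup_{f'\in\mathcal B(f)}\mathbb E_{f'}\,\mathrm{Reg}_\rho(\hat P)\asymp\mathsf R\big(N_\rho(f)\big).
$$

The allocation $w_i^s$ gives rare levels more queries than the optimal policy would. Some departure from on-policy sampling is necessary. Call a learner *$\Gamma$-on-policy at $f$* if, in every round, it selects a distribution bounded by $\Gamma P^*_{f,\rho}$, draws a response from it, and queries a cube containing that response. Its estimator and its output are unrestricted.

**Proposition 3.** *Assume (1), $\lambda\ge\lambda_0$ and $n\ge\rho^{-2}K^{1+p}$. There is $f\in\mathcal F^\circ$ such that every learner that is $\Gamma$-on-policy at $f$ satisfies*

$$
\sup_{f'\in\mathcal B(f)}\mathbb E_{f'}\,\mathrm{Reg}_\rho(\hat P)\gtrsim\Gamma^{-p}K^{p^2}\,\mathsf R\big(N_\rho(f)\big).
$$

Both results are proved in Appendix C.

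## 5 Generic Coefficients and Perturbed Weights: The Worst Case Is Rare

First let the coefficient be chosen after the reward. Here $\rho$ is a nominal value, which defines $K$ and $\mathsf R$, and $\tilde\rho$ is the coefficient actually used. We read $1/0$ as $\infty$.

**Theorem 4 (generic coefficients).** *Assume (1).*

*(a) Every $f\in\mathcal F$ satisfies*
$$
\frac1\rho\int_{\rho/2}^{\rho}N_{\tilde\rho}(f)^2\,d\tilde\rho\lesssim K .
$$

*(b) For every $f\in\mathcal F$ and $\varepsilon>0$, the bound*
$$
N_{\tilde\rho}(f)\le\tilde\rho^{-1/(2\gamma)}\log^{1/2+\varepsilon}(1/\tilde\rho)
$$
*holds for all $\tilde\rho\le\rho_\star$ outside a set of finite logarithmic measure $d\tilde\rho/\tilde\rho$.*

*(c) Let $\lambda\ge\lambda_0$ and $\delta\in[0,1/2]$. If $\tilde\rho$ is uniform on $[(1-\delta)\rho,\rho]$ and is revealed before the first query, then*
$$
\inf_{\text{learners}}\ \sup_{f\in\mathcal F}\ \mathbb E_{\tilde\rho}\,\mathbb E_f\,\mathrm{Reg}_{\tilde\rho}(\hat P)\asymp\mathsf R\Big(\min\big\{K,\sqrt{K/\delta}\big\}\Big).
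$$

Next keep $\rho$ fixed and perturb the weights. Let $U_1,U_2,\dots$ be independent and uniform on $[1-\delta,1]$, and put $f^U=\sum_iU_ic_ih_i$. This changes neither the cells nor the shapes of the primitives. Let $\mathcal F_\delta$ be the set of $f\in\mathcal F$ with $\max g_i\ge c_{\min}/(1-\delta)$ for all $i$, so that $f^U\in\mathcal F$.

**Theorem 5 (perturbed weights).** *Assume (1), $\lambda\ge\lambda_0$ and $0\le\delta\le\min\{1/2,\,1-c_{\min}^{1/4}\}$. Then*

$$
\inf_{\text{learners}}\ \sup_{f\in\mathcal F_\delta}\ \mathbb E_U\,\mathbb E_{f^U}\,\mathrm{Reg}_\rho(\hat P)\asymp\mathsf R\big(\min\{K,\delta^{-2}\}\big).
$$

*The lower bound holds even if $U$ is revealed to the learner.*

Algorithm 1 attains both rates without knowing $\delta$ or $U$. For constant $\delta>0$ they compare as follows.

| Setting | Effective number of levels | Minimax regret |
|---|---|---|
| Reward tuned to $\rho$ (Nishikawa and Suzuki, 2026, up to logarithms) | $K$ | $\rho\,(n\rho^{2+1/\gamma})^{-p}$ |
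| Generic coefficient (Theorem 4) | $\sqrt K$ | $\rho\,(n\rho^{2+1/(2\gamma)})^{-p}$ |
| Perturbed weights (Theorem 5) | $1$ | $\rho\,(n\rho^{2})^{-p}$ |

**Proof sketch.** Up to bounded errors and normalization, $\log w_i$ is the reward accumulated through level $i$, divided by $\rho$, minus the accumulated KL cost. The exit level therefore follows an exponential family in $1/\rho$. Its mean moves by $O(K)$ when $\rho$ is halved, so its variance is $O(K)$ on average.

Under perturbed weights, $\log w_i$ is a random walk with steps of size $\delta$ and an arbitrary drift. We show that, whatever the drift, only a bounded expected number of blocks of length $\delta^{-2}$ come close to the heaviest block. The proofs are in Appendix D.

**Remark (additive cost of depth).** Suppose that we want $\mathbb E\,\mathrm{KL}(\hat P\|P^*)\le\varepsilon$ for small $\varepsilon$. The worst case requires order $\rho^{-2}K\varepsilon^{-1/p}$ queries. With perturbed weights, order $\rho^{-2}(K\log K+\delta^{-2}\varepsilon^{-1/p})$ queries suffice. The depth is paid for once, to find the path, and no longer multiplies the cost of accuracy.

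## 6 Conclusion

In the large-budget regime, the difficulty of a hierarchical reward is measured by a Rényi entropy of its exit level. The corresponding number of levels can be as large as the depth $K$, but for a fixed reward this happens only at exceptional coefficients. Its worst-case order is $\sqrt K$ at a generic coefficient, and constant after a fixed-size perturbation of the weights. Tempered allocation adapts to all of these cases.

**Limitations and future work.** We treat one prompt and a large budget, and condition (1) retains a logarithmic factor. Our reward estimator is piecewise polynomial. We have not shown that a Transformer critic attains the local rate. Theorem 2 requires slack in the smoothness constraint, and no constants have been optimized.

## Appendix A. Common Preliminaries and Tools

### A.1 Geometry

Let $t^*$ be the common point of the closed cells. Put

$$
b_i=c_ih_i(t^*),\quad F_i=\sum_{a\le i}b_a,\quad G=\sum_{a\ge1}b_a,\quad T_i=\sum_{a>i}c_a\asymp i^{1-\gamma},\quad f^{[i]}=\sum_{a\le i}c_ah_a,
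$$

and $\kappa=c_{\min}/2$. Note that $|f|\le1$, and that $f=f^{[i]}$ on $E_i$.

Let $D_j^*$ be the depth-$j$ cube containing all sufficiently deep cells, and let $A_j=D_j^*\setminus D_{j+1}^*$. Then $A_j\subset E_{i(j)}$, where $i(j)$ is defined by $L_{i(j)-1}\le j<L_{i(j)}$. Each level equals $i(j)$ for at most $\bar\ell$ depths $j$.

The following estimates are variants of those of Nishikawa and Suzuki (2026).

**Lemma 6.** *For every $f\in\mathcal F$ and $i\ge1$:*

*(a) $\frac78c_{\min}c_i\le b_i\le c_i$.*

*(b) $|f^{[i]}-F_i|\le3c_i$ on $C_{i-1}$.*

*(c) On $E_i$, both $f\le F_{i+1}$ and $f\le G-\kappa T_i$.*

*(d) In the unit coordinates of any dyadic cube inside $C_{i-1}$, $|f^{[i]}|_\alpha\lesssim c_i$.*

*Proof.* Let $r=2^{-\beta\ell_\star}$. Since $C_i$ contains a maximizer of $h_i$, we have $h_i(t^*)\ge\max h_i-\lambda r$. With (A2) and (A3), this gives (a).

For $y\in C_{i-1}$, the inequality $(i+1)/a\le3^{i-a}$ for $a<i$ gives

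$$
|f^{[i-1]}(y)-F_{i-1}|\le\lambda\sum_{a<i}c_ar^{i-a}\le\lambda c_{i+1}\sum_{l\ge1}(3^\gamma r)^l\le\tfrac14c_{\min}c_{i+1}.
$$

This implies (b). Moreover, $c_ih_i(y)\le b_i+\lambda rc_i\le b_i+\frac18c_{\min}c_{i+1}$. Thus $f\le F_i+\frac38c_{\min}c_{i+1}$ on $E_i$, and (c) follows from (a).

For (d), rescaling multiplies the seminorm of level $a\le i$ by at most $r^{i-a}$, and the same geometric series applies. ∎

### A.2 The Level Weights

For a coefficient $\tilde\rho\in[\rho/2,\rho]$, write

$$
Z=\int e^{f/\tilde\rho}d\mu,\qquad w_i=P^*_{f,\tilde\rho}(E_i),\qquad V_i=F_i/\tilde\rho-dL_i\log2 .
$$

**Lemma 7.** *There are constants $0<\theta_1<1<\theta_2$ and $\varepsilon_0>0$ such that the following hold with $\mathcal I=\{i:\theta_1K\le i\le\theta_2K\}$, for all $f\in\mathcal F$, $\rho\le\rho_\star$ and $\tilde\rho\in[\rho/2,\rho]$.*

*(a) For $i\notin\mathcal I$, $\ (w_i+e^{V_i}/Z)\,e^{\varepsilon_0c_i/\tilde\rho}\le16e^{-K-i}$.*

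*(b) For $i\in\mathcal I$, we have $c_i\asymp\rho$ and $w_i\asymp e^{V_i}/Z$. The density of $P^*_{f,\tilde\rho}$ varies by at most a constant factor on $E_i$.*

*(c) $Z\asymp\sum_{i\in\mathcal I}e^{V_i}\asymp\sum_{i\ge1}e^{V_i}$. If $\bar w$ is the probability vector on $\mathcal I$ proportional to $e^{V_i}$, then $N_{\tilde\rho}(f)\asymp N(\bar w)\lesssim K$.*

*Proof.* Apply Lemma 6(b) on $E_{\lceil K\rceil}$. Since $T_{\lceil K\rceil}\lesssim\rho K$ and $\mu(E_{\lceil K\rceil})\ge e^{-CK}$, we get $Z\ge\exp(G/\tilde\rho-AK)$ for a constant $A>0$.

Condition (A3) forces $\ell_\star\ge3$, so $\mu(E_i)\le8^{1-i}$. Both $F_i$ and $\sup_{E_i}f$ are at most $G-\kappa T_i$, and $c_i\le2^\gamma T_i$. With $\varepsilon_0=\kappa2^{-\gamma-1}$, the left side of (a) is therefore at most

$$
16\cdot8^{-i}\exp\big(AK-\kappa T_i/(2\tilde\rho)\big).
$$

For $i<\theta_1K$ we have $T_i\gtrsim\theta_1^{1-\gamma}\rho K$, which gives (a) if $\theta_1$ is small. For $i>\theta_2K$, take $\theta_2=A+1$ and use $8>e^2$.

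Part (b) follows from Lemma 6(b) and $\mu(E_i)\asymp2^{-dL_i}$.

By (a), for small $\rho_\star$,

$$
\sum_{i\notin\mathcal I}w_i\le\sum_{i\notin\mathcal I}w_i^s\le\tfrac14. \tag{3}
$$

Together with (a), (b) and $\sum_iw_i^s\ge1$, this proves (c). ∎

## Appendix B. Proof of Theorem 1

Set $S=\bar\ell\,(2+\lceil5/c_{\min}\rceil)$ and $H=\bar\ell\,\lceil\theta_2K+\log n\rceil$. We use Lemma 7 with $\tilde\rho=\rho$, and write $P^*=P^*_{f,\rho}$ and $N=N_\rho(f)$. The constants $C_b$ and $m_0$ are chosen below, independently of $\eta_0$ and $C_0$.

*Budget.* The descent uses $O(H^{2\gamma+1}\log n)$ queries. Since $\sum_j\hat\nu_j\le1$, the fit uses at most

$$
C\rho^{-2}\sum_{j<H}m_j^{2\alpha+d}\le C'\eta_0n+C'(m_0+1)^{2\alpha+d}H\rho^{-2}.
$$

Recall that $\rho^{-2}K=K^{2\gamma+1}$. Taking $\eta_0$ small and then $C_0$ large makes the total at most $n$ on every history.

*Descent.* Let $\mathcal E$ be the event that all empirical means in step 1 are accurate to within $c_{H+S}/3$. For large $C_b$, a sub-Gaussian union bound gives $\Pr(\mathcal E^c)\le1/n$.

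We show by induction that $\hat D_j=D_j^*$ on $\mathcal E$. Let $a=i(j)$, and define $k$ by $L_{k-1}<j+S\le L_k$. Then $k-a-1\ge5/c_{\min}$ and $k\le H+S$. By (A4), the levels beyond $k$ average to zero over $D^*_{j+S}$. Hence, by Lemma 6, every cube $D\subset A_j$ satisfies

$$
Q(D^*_{j+S})-Q(D)\ge F_k-3c_k-F_{a+1}\ge c_k\ge c_{H+S}.
$$

The empirically best cube therefore lies in $D^*_{j+1}$, which completes the induction.

From now on, condition on a history of step 1 in $\mathcal E$.

*Allocation.* Let $D\subset A_j$ be the cube defining $\hat q_j$. Since $c_{H+S}\le\rho$ and $\mu(D)\asymp2^{-dj}$, Jensen's inequality gives

$$
\hat v_j\lesssim\int_De^{f/\rho}d\mu\le Zw_{i(j)}.
$$

If $i(j)\in\mathcal I$, then Lemma 7(b) also gives $\hat v_j\gtrsim Zw_{i(j)}$. Consequently,

$$
\hat\nu_j\gtrsim w_{i(j)}^s\Big/\sum_aw_a^s\qquad\text{when }i(j)\in\mathcal I. \tag{4}
$$

*Pointwise error.* Fix $y\in A_j$, and put $i=i(j)$ and $\Delta=(\hat f-f)/\rho$. The interpolation reproduces polynomials of degree $k_\alpha$, and its weights have bounded absolute sum. By Lemma 6(d), the Taylor remainder on a box is $O(c_im_j^{-\alpha})$. So is the difference between a node value and the corresponding cube average. The noise in the interpolant is sub-Gaussian with scale $O(\rho m_j^{-\alpha})$. Clipping cannot increase the error. Therefore

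$$
|\Delta(y)|\le C_1m_j^{-\alpha}\big(c_i/\rho+|X_y|\big),
$$

where $X_y$ is $1$-sub-Gaussian and $C_1$ does not depend on $m_0$.

Choose the integer $m_0$ so that $C_1m_0^{-\alpha}\le\varepsilon_0/2$. With $\|\cdot\|_2$ denoting the $L^2$ norm over the noise of step 3,

$$
\big\|e^{|\Delta(y)|}\big\|_2\lesssim e^{\varepsilon_0c_i/\rho},\qquad
\big\|\Delta(y)^2e^{|\Delta(y)|}\big\|_2\lesssim m_j^{-2\alpha}e^{\varepsilon_0c_i/\rho}. \tag{5}
$$

*Regret.* Since $D_H^*\subset C_{H/\bar\ell}$, Lemma 7(a) gives $P^*(D_H^*)\le1/n$. Let $P'$ be $P^*$ conditioned on the complement of $D_H^*$. Then $\mathrm{KL}(\hat P\|P^*)\le\mathrm{KL}(\hat P\|P')+2/n$.

Put $z=\int e^\Delta dP'$. We have $z\log z\ge z-1$, $1/z\le\int e^{-\Delta}dP'$, and $0\le xe^x-e^x+1\le x^2e^{|x|}$ for all real $x$. Thus

$$
\mathrm{KL}(\hat P\|P')=\frac{\int\Delta e^\Delta dP'-z\log z}{z}\le\int e^{|\Delta|}dP'\cdot\int\Delta^2e^{|\Delta|}dP'.
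$$

Take expectations, and apply the Cauchy–Schwarz and Minkowski inequalities with (5). Lemma 7 gives $\sum_iw_ie^{\varepsilon_0c_i/\rho}\lesssim1$, so

$$
\mathbb E\,\mathrm{KL}(\hat P\|P')\lesssim(n\rho^2)^{-p}\sum_{j<H}w_{i(j)}\,e^{\varepsilon_0c_{i(j)}/\rho}\,\hat\nu_j^{-p}.
$$

The terms with $i(j)\in\mathcal I$ sum to $O(N^p)$, by (4) and (2). The other terms sum to $O(1)$, by Lemma 7(a) and $\hat\nu_j^{-1}\le4(\bar\ell\,i(j))^2$.

On $\mathcal E^c$, the output has density at most $2e^{2/\rho}$, so its regret is at most $5$. Finally, $1/n\le\mathsf R(1)\le\mathsf R(N)$, which absorbs both $O(1/n)$ terms. The bound $N\lesssim K$ is Lemma 7(c). ∎

## Appendix C. Proofs for Section 4

### C.1 A Lower Bound with Level-Dependent Resolution

All our lower bounds use the following construction. Fix $f\in\mathcal F^\circ$ and powers of two $m_i\ge1$, for $i\in\mathcal I$. For small $\rho_\star$, all these indices are at least $2$.

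Let $O_i$ be the lower-left subcube of $C_{i-1}$ of relative depth $\ell_\star$. The zero extension of $g_i$ vanishes at the origin, so $|h_i|\le\lambda2^{-\beta\ell_\star}\le c_{\min}/8$ on $O_i$. Thus $O_i$ contains no maximizer of $h_i$. Since $C_i$ is dyadic and no larger than $O_i$, it follows that $O_i\subset E_i$. Also, $\mu(O_i)\asymp\mu(E_i)$.

Cut $O_i$ into $m_i^d$ equal dyadic cubes $J_{i,k}$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ and $\int\phi=0$, and let $\phi_{i,k}$ be its copy on $J_{i,k}$. For signs $\omega_{i,k}$, define

$$
f_\omega=f+\sum_{i\in\mathcal I}t_i\sum_k\omega_{i,k}\phi_{i,k},\qquad
\tfrac12\varepsilon_1c_im_i^{-\alpha}\le t_i\le\varepsilon_1c_im_i^{-\alpha}. \tag{6}
$$

Unless stated otherwise, $t_i$ takes its largest allowed value.

The function added to $g_i$ has mean zero and sup norm at most $\varepsilon_1$. By scaling and disjointness of the supports, its seminorm is $O(\varepsilon_1)$. For a small constant $\varepsilon_1$, the perturbation therefore preserves (A1)–(A4) and the set of maximizers of each primitive, and $\|f_\omega-f\|_\infty\le\rho/2$. In particular, $f_\omega\in\mathcal B(f)$.

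Let the signs be independent and uniform. For a learner with queries $D_1,\dots,D_n$, put

$$
n_{i,k}=\mathbb E\sum_{l\le n}\langle\phi_{i,k}\rangle_{D_l}^2,
$$

where $\langle\cdot\rangle_D$ is the average over $D$ and the expectation includes $\omega$. Jensen's inequality and disjointness give $\sum_{i,k}n_{i,k}\le n$.

**Lemma 8.** *Let $\tilde\rho\in[\rho/2,\rho]$ and $w_i=P^*_{f,\tilde\rho}(E_i)$. The regret of every learner, averaged over $\omega$, is at least*

$$
c\rho\sum_{i,k}w_im_i^{-2\alpha-d}\big(1-C\rho^2m_i^{-2\alpha}n_{i,k}\big)_+, \tag{7}
$$

*and hence at least*

$$
c\rho\Big[\sum_{i\in\mathcal I}w_im_i^{-2\alpha}-Cn\rho^2\max_{i\in\mathcal I}w_im_i^{-4\alpha-d}\Big]. \tag{8}
$$

*Proof.* We use Assouad's method (Tsybakov, 2009). We may assume that the output has a density $\hat p$, since otherwise its regret is infinite. Let $p_\omega$ be the optimal density under $f_\omega$.

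*Decoding.* Fix $J=J_{i,k}$ and put $\tau=t_i/\tilde\rho\asymp m_i^{-\alpha}$, so that $\tau\le1$. In $L^2(J)$, the vector $\sqrt{p_\omega}$ is a positive multiple of one of

$$
u_\pm=\exp\big(f/(2\tilde\rho)\pm\tau\phi_{i,k}/2\big).
$$

Let $\vartheta$ be the angle between $u_+$ and $u_-$. If $Y,Y'$ are independent with law $P^*_{f,\tilde\rho}(\cdot\mid J)$, then

$$
\cos^{-2}\vartheta=\mathbb E\cosh\big(\tau(\phi_{i,k}(Y)-\phi_{i,k}(Y'))\big)\ge1+\tau^2\,\mathrm{Var}\,\phi_{i,k}(Y)\ge1+c\tau^2,
$$

where the last step uses Lemma 7(b).

Decode $\omega_{i,k}$ by choosing whichever of $u_\pm$ makes the smaller angle with $\sqrt{\hat p}$, and arbitrarily if $\hat p$ vanishes on $J$. When the decision is wrong,

$$
\int_J(\sqrt{\hat p}-\sqrt{p_\omega})^2\,d\mu\ge\sin^2(\vartheta/2)\int_Jp_\omega\,d\mu\gtrsim w_im_i^{-2\alpha-d}.
$$

The KL divergence dominates $\int(\sqrt{\hat p}-\sqrt{p_\omega})^2d\mu$, so these losses add over the cubes.

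*Information.* Flip the sign $(i,k)$. By the chain rule for Gaussian observations, the divergence between the two transcript laws, averaged over $\omega$, is $2x$ with $x=t_i^2n_{i,k}/\sigma^2$. By the two-point bound and the inequalities of Pinsker and Jensen, the decoding error has probability at least $\frac12(1-\sqrt x)_+\ge\frac14(1-x)_+$.

This proves (7). Using $\sum_{i,k}n_{i,k}\le n$ gives (8). ∎

**Corollary 9.** *Let $1\le W\le K$, and let $C'$ be a constant. There is a common resolution $m_i\equiv m$, independent of $f$ and $\tilde\rho$, with the following property. If at least $W/C'$ indices satisfy $V_i\ge\sup_jV_j-C'$, then the averaged regret in Lemma 8 is $\gtrsim\mathsf R(W)$.*

*Proof.* Lemma 7(b) and (c) give $\max_{i\in\mathcal I}w_i\lesssim1/W$. Let $m$ be the smallest power of two with $m^{2\alpha+d}\ge Rn\rho^2/W$. For a large constant $R$, (3) shows that the bracket in (8) is at least $m^{-2\alpha}/2$. Since $n\rho^2\ge W$, this is $\gtrsim(W/(n\rho^2))^p$. ∎

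### C.2 Proof of Theorem 2

For $f'\in\mathcal B(f)$, the level weights of $f'$ and $f$ agree up to a factor $e^2$. Thus $N_\rho(f')\asymp N:=N_\rho(f)$, and Theorem 1 gives the upper bound.

For the lower bound, put $\nu_i=w_i^s/\sum_aw_a^s$, so that $w_i=N^p\nu_i^{1+p}$. Let $X=Rn\rho^2$ for a large constant $R$. Let $m_i\ge1$ be the smallest power of two with $m_i^{2\alpha+d}\ge X\nu_i$. Since $4\alpha+d=(2\alpha+d)(1+p)$,

$$
n\rho^2w_im_i^{-4\alpha-d}\le R^{-1}N^pX^{-p}.
$$

If $X\nu_i\ge1$, then $w_im_i^{-2\alpha}\ge4^{-\alpha}\nu_iN^pX^{-p}$. By (3) and (1), the indices $i\in\mathcal I$ with $X\nu_i\ge1$ have $\nu$-mass at least $3/4-|\mathcal I|/X\ge1/2$. For large $R$, (8) is therefore $\gtrsim\rho N^pX^{-p}\asymp\mathsf R(N)$. ∎

### C.3 A Family with Prescribed Level Weights

Fix a smooth $\psi\ge0$, supported in $[-1/8,1/8]^d$, with unique maximum $\psi(0)=1$. Set $\lambda_0=4|\psi|_\alpha$.

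Let $\ell_i\equiv\ell_\star$, $q=2^{-\ell_\star}\le1/8$ and $z=\frac1{4(1-q)}\mathbf 1$. For amplitudes $a_i\in[c_{\min},1]$, define a reward $f_a$ by

$$
g_1=a_1\psi(\cdot-z),\qquad g_i=a_i\big[\psi(\cdot-z)-\psi(\cdot-\tfrac34\mathbf 1)\big]\quad(i\ge2).
$$

The two bumps have disjoint supports inside $\Omega$, so $f_a\in\mathcal F^\circ$ when $\lambda\ge\lambda_0$. The map $y\mapsto\frac14\mathbf 1+qy$ sends $\Omega$ onto $C_1$ and fixes $z$. Hence $t^*=z$, $b_i=c_ia_i$, and

$$
V_i-V_{i-1}=c_ia_i/\tilde\rho-\Lambda,\qquad\Lambda=d\ell_\star\log2. \tag{9}
$$

Write $c(x)=x^{-\gamma}/\zeta(\gamma)$. Define $x_0\asymp K$, and fix $\eta\in(0,1/2]$, so that

$$
\sqrt{c_{\min}}\;c(x_0)=\Lambda\rho,\qquad(1+2\eta)^\gamma\le c_{\min}^{-1/4}. \tag{10}
$$

### C.4 Proof of Proposition 3

We construct a peak followed by a low plateau, with $\tilde\rho=\rho$.

- For $i\le x_0$, take $a_i=1$. The increments (9) exceed a positive constant.
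- Next take $a_i=c_{\min}$, so that the increments lie in $[-\Lambda,-\Lambda(1-\sqrt{c_{\min}})]$. Continue until $V$ has first dropped by at least $(1+p)\log K$. This takes $O(\log K)\le\eta x_0$ steps.
- Then take $a_i=\Lambda\rho/c_i\in[\sqrt{c_{\min}},1]$ up to index $(1+2\eta)x_0$. This gives a plateau of order $K$ levels with zero increments.
- Afterwards, take $a_i=c_{\min}$.

Since $s(1+p)=1$, we have $\sum_ie^{s(V_i-\max V)}\lesssim1$. Lemma 7(c) gives $N_\rho(f_a)\asymp1$ and $Z\asymp e^{\max V}$. For small $\rho_\star$, Lemma 7(a) places the plateau inside $\mathcal I$, and its weights satisfy $w_i\asymp K^{-1-p}$.

Use (6) with $f=f_a$ and a common resolution $m$. A dyadic cube not contained in $J_{i,k}$ either contains it or is disjoint from it. In both cases the average of $\phi_{i,k}$ over that cube is zero. A $\Gamma$-on-policy learner therefore satisfies, on the plateau,

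$$
n_{i,k}\le\Gamma nP^*_{f,\rho}(J_{i,k})\lesssim\Gamma nK^{-1-p}m^{-d}.
$$

Let $m$ be the smallest power of two with $m^{2\alpha+d}\ge R\,\Gamma n\rho^2K^{-1-p}$. For a large constant $R$, the right side is at least one, and the positive parts in (7) are at least $1/2$ on the plateau. The plateau has total weight of order $K^{-p}$, so the regret is

$$
\gtrsim\rho K^{-p}m^{-2\alpha}\gtrsim\Gamma^{-p}K^{p^2}\,\mathsf R(1).\qquad∎
$$

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 4

*Part (a).* Put $t=1/\tilde\rho$, and let $I$ have law $\bar w_i\propto2^{-dL_i}e^{tF_i}$ on $\mathcal I$. The set $\mathcal I$ does not depend on $t$.

Let $v=1+\sqrt{\mathrm{Var}_tI}$, and use (2) with $\nu_i\propto(v+|i-\mathbb E_tI|)^{-2}$. The normalizing sum is $O(1/v)$. Jensen's inequality gives

$$
N(\bar w)^p\lesssim\mathbb E_t\big[\big((v+|I-\mathbb E_tI|)^2/v\big)^p\big]\lesssim v^p.
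$$

Thus $N_{\tilde\rho}(f)^2\lesssim1+\mathrm{Var}_tI$.

By Lemma 6(a), $|F_i-F_j|\asymp\rho|i-j|$ on $\mathcal I$. Writing each variance in terms of two independent copies shows that $\mathrm{Var}_tI\asymp\rho^{-2}\mathrm{Var}_tF_I$. Since $\frac d{dt}\mathbb E_tF_I=\mathrm{Var}_tF_I$,

$$
\int_{1/\rho}^{2/\rho}\mathrm{Var}_tF_I\,dt\le\max_{i\in\mathcal I}F_i-\min_{i\in\mathcal I}F_i\lesssim\rho K.
$$

Now (a) follows from $|d\tilde\rho|\le\rho^2\,dt$.

*Part (b).* By (a) and Markov's inequality, the exceptional part of $[2^{-k-1}\rho_\star,2^{-k}\rho_\star]$ has logarithmic measure $O_\varepsilon((k+1)^{-1-2\varepsilon})$. These bounds are summable over $k\ge0$.

*Part (c), upper bound.* Let $W=\min\{K,\sqrt{K/\delta}\}$. By (a) and Lemma 7(c), $\mathbb E\,N_{\tilde\rho}(f)^2\lesssim W^2$. Enlarge $C_0$ so that Theorem 1 applies at every $\tilde\rho\in[\rho/2,\rho]$, and use Jensen's inequality.

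*Part (c), lower bound.* We need a single prior that is hard for a constant fraction of the coefficients. Take $f_a$ with $a_i=a(i)$, where

$$
a(x)=\min\big\{1,\ \sqrt{c_{\min}}\,\max(1,x/x_0)^{\gamma-\delta}\big\}.
$$

The function $c(x)a(x)$ is nonincreasing. By (10), it equals $\Lambda\rho(x/x_0)^{-\delta}$ on $[x_0,(1+2\eta)x_0]$.

Consider the event that $\tilde\rho=\rho(x/x_0)^{-\delta}$ for some $x\in[x_0,(1+\eta)x_0]$. Its probability is $(1-(1+\eta)^{-\delta})/\delta\gtrsim1$ if $\delta>0$, and one if $\delta=0$.

On this event, the increments (9) are nonnegative for $i\le x$ and nonpositive for $i\ge x$. Hence $V$ is maximal at $\lfloor x\rfloor$. For $x\le i\le x+\eta x_0$,

$$
V_i-V_{i-1}=\Lambda\big((i/x)^{-\delta}-1\big)\ge-\Lambda\delta(i-x)/x.
$$

Since $\delta W^2\le K\asymp x$, every index with $\lfloor x\rfloor\le i\le x+\min\{\eta x_0,W\}$ has $V_i\ge\sup_jV_j-O(1)$. There are $\gtrsim W$ such indices.

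The prior of Corollary 9 does not depend on $\tilde\rho$, and it gives averaged regret $\gtrsim\mathsf R(W)$ on this event. Averaging over $\tilde\rho$ completes the proof. ∎

### D.2 Localization under an Arbitrary Drift

**Lemma 10.** *Let $\tau\in(0,1]$ and $B\ge1$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let*

$$
V_j=v_j+\sum_{i\le j}\tau_i\xi_i,\qquad\tau\le\tau_i\le B\tau,
$$

*where $v_1,\dots,v_m$ are arbitrary real numbers. Split $\{1,\dots,m\}$ into consecutive blocks of length $u=\lceil\tau^{-2}\rceil$, the last possibly shorter, and put $Y_a=\log\sum_{j\in\text{block }a}e^{V_j}$. Then, for all $x\ge1$,*

$$
M(x):=\mathbb E\,\#\{a:Y_a\ge\max Y-x\}\le C_Bx^2. \tag{11}
$$

*Consequently, if $\bar w_j\propto e^{V_j}$, then $\mathbb E\,N(\bar w)^p\le C_{B,p}\,\tau^{-2p}$.*

*Proof.* The idea is to flip signs on both sides of a nearly maximal block. Flipping in one direction brings the maximum close to that block, and flipping in the other leaves the block within $O(x)$ of the maximum. The probability of the original event is bounded by the geometric mean of the probabilities of these two events. This gives a self-improving inequality for

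$$
\bar M=\sup_{x\ge1}M(x)/x^2\le m.
$$

*Windows.* Fix $x\ge1$. Set $k=\lceil x/\tau\rceil$ and $L=Rk^2$, where the integer $R\ge8$ will depend only on $B$. Then

$$
x\le k\tau\le2x,\qquad 2L/u+3\le9Rx^2.
$$

The *windows* of a block are the $L$ indices immediately before it and the $L$ indices immediately after it. At most $2L/u+3$ blocks lack a complete window. Fix any other block $a$.

Call a sign *favourable* if it is $+1$ in the left window or $-1$ in the right window. Let $r$ and $r'$ count the favourable signs in the two windows. Define the events

$$
\mathcal A_a(x)=\{Y_a\ge\max Y-x\},\qquad
\mathcal A_a^+=\{\text{the first maximal block meets block }a\text{ or its windows}\}.
$$

For every configuration, $\mathcal A_a^+$ holds for at most $2L/u+3$ values of $a$. Thus

$$
\sum_a\Pr(\mathcal A_a^+)\le9Rx^2. \tag{12}
$$

*Flipping.* Changing window signs shifts all $V_j$ in block $a$ by the same amount. Start from a configuration in $\mathcal A_a(x)$.

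If $k$ more signs are made favourable in each window, then $Y_a-Y_{a'}$ increases by at least $2k\tau>x$ for every block $a'$ lying entirely beyond the windows. The new configuration is in $\mathcal A_a^+$.

If instead $k$ favourable signs are reversed in each window, then every $Y_a-Y_{a'}$ changes by at most $2kB\tau\le4Bx$. The new configuration is in $\mathcal A_a(5Bx)$.

Given $(r,r')$, the two favourable sets are independent uniform subsets of the prescribed sizes. Choosing the flipped signs uniformly therefore produces the conditional law given $(r+k,r'+k)$ or $(r-k,r'-k)$. For $r,r'\in[L/4,3L/4]$, it follows that

$$
\Pr(\mathcal A_a(x)\mid r,r')^2\le\Pr(\mathcal A_a^+\mid r+k,r'+k)\ \Pr(\mathcal A_a(5Bx)\mid r-k,r'-k).
$$

Let $\pi_r=2^{-L}\binom Lr$. The second difference of $\log\pi_r$ is

$$
-\log(1+1/r)-\log\big(1+1/(L-r)\big)\ge-16/L\qquad\text{on }[L/8,7L/8].
$$

Since $k\le L/8$ and $16k^2/L\le2$, we get $\pi_r\le e\sqrt{\pi_{r+k}\pi_{r-k}}$ for $r\in[L/4,3L/4]$.

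Let $\mathcal G$ be the event that both counts lie in this range. Summing over $(r,r')$ with the Cauchy–Schwarz inequality gives

$$
\Pr(\mathcal A_a(x)\cap\mathcal G)\le e^2\sqrt{\Pr(\mathcal A_a^+)\,\Pr(\mathcal A_a(5Bx))}. \tag{13}
$$

*Atypical windows.* Hoeffding's inequality gives $\Pr(\mathcal G^c)\le4e^{-L/8}$. Replace all window signs by independent copies. This changes each $Y_a-Y_{a'}$ by at most $2BL$, and the resulting configuration is independent of $\mathcal G$. Since $x\le L$,

$$
\Pr(\mathcal A_a(x)\cap\mathcal G^c)\le4e^{-L/8}\Pr(\mathcal A_a(3BL)). \tag{14}
$$

*Closing the inequality.* Sum (13) and (14) over $a$, use the Cauchy–Schwarz inequality and (12), and add the blocks without complete windows. This gives

$$
M(x)\le9Rx^2+e^2\sqrt{9Rx^2\,M(5Bx)}+4e^{-L/8}M(3BL).
$$

Hence

$$
M(x)/x^2\le9R+15e^2B\sqrt{R\bar M}+36B^2L^2e^{-L/8}\bar M.
$$

Choose $R$ so that $36B^2L^2e^{-L/8}\le1/2$ for all $L\ge R$. Taking the supremum over $x$ yields $\bar M\le18R+30e^2B\sqrt{R\bar M}$. Since $\bar M$ is finite, (11) follows.

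*Entropy.* Let $\varpi_a$ be the $\bar w$-mass of block $a$, so that $\varpi_a\le e^{Y_a-\max Y}$. In (2), let $\nu$ spread $\varpi_a$ uniformly over block $a$. Then $N(\bar w)^p\le u^p\sum_a\varpi_a^{1-p}$. By (11),

$$
\mathbb E\sum_a\varpi_a^{1-p}\le\sum_{x=1}^\infty e^{-(1-p)(x-1)}M(x)\le C_{B,p}.
$$

Since $u\le2\tau^{-2}$, the last claim follows. ∎

### D.3 Proof of Theorem 5

Let $W=\min\{K,\delta^{-2}\}$.

*Upper bound.* The bound $N\lesssim K$ always holds, so assume $\delta>0$. Write

$$
U_i=1-\delta/2+(\delta/4)\xi_i+U_i',
$$

where the $\xi_i$ are uniform signs, the $U_i'$ are uniform on $[-\delta/4,\delta/4]$, and all are independent.

Passing from $f$ to $f^U$ keeps $t^*$ and replaces $b_i$ by $U_ib_i$. Condition on everything except $(\xi_i)_{i\in\mathcal I}$. Then $(V_i)_{i\in\mathcal I}$ has the form in Lemma 10, with $\tau_i=\delta b_i/(4\rho)\asymp\delta$. Lemmas 10 and 7(c) give

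$$
\mathbb E_U\,N_\rho(f^U)^p\lesssim W^p.
$$

Now apply Theorem 1.

*Lower bound.* Call the indices $x_0<i\le x_0+\min\{\eta x_0,W\}$ the *band*. Take $f_a$ with

$$
a_i=\begin{cases}1&\text{before the band},\\ \Lambda\rho\big/\big(c_i(1-\delta/2)\big)&\text{on the band},\\ \sqrt{c_{\min}}&\text{after the band}.\end{cases}
$$

By (10) and $1-\delta\ge c_{\min}^{1/4}$, all amplitudes lie in $[\sqrt{c_{\min}},1]$. Thus $f_a$ and all its perturbations (6) belong to $\mathcal F_\delta$, and $f_a^U\in\mathcal F^\circ$.

For $f_a^U$, the increments (9) are nonnegative before the band and nonpositive after it, whatever $U$ is. On the band they are independent, centered and bounded by $\Lambda\delta$. Since $W\delta^2\le1$, Kolmogorov's maximal inequality shows that their partial sums stay within $2\Lambda$ of zero with probability at least $1/2$. On that event, $\gtrsim W$ indices satisfy $V_i\ge\sup_jV_j-4\Lambda$.

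Perturb $f_a$ as in (6), with the resolution of Corollary 9, which does not depend on $U$. Given $U$, the resulting rewards have the form (6) around $f_a^U$, with amplitudes $U_i\varepsilon_1c_im^{-\alpha}$. These lie in the allowed range because $U_i\ge1/2$.

Corollary 9 therefore gives averaged regret $\gtrsim\mathsf R(W)$ on the event above, even for a learner that knows $U$. Averaging over $U$ completes the proof. ∎

## References

- M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.
- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.
- A. O. Golosov. Localization of random walks in one-dimensional random environments. *Communications in Mathematical Physics*, 92:491–506, 1984.
- D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
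- K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- H.-G. Müller. Optimal designs for nonparametric kernel regression. *Statistics & Probability Letters*, 2:285–290, 1984.
- N. Nishikawa and T. Suzuki. Reinforcement learning for hierarchical reasoning rewards: Minimax-optimal rates with Transformers. arXiv:2610.08561, 2026.
- H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- P. C. Rosenbloom. Probability and entire functions. In *Studies in Mathematical Analysis and Related Topics*, pp. 325–332. Stanford University Press, 1962.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.
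- D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Zhao, C. Ye, Q. Gu, and T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.
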